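# A Short Proof of the Sublinear Rate of the Adaptive Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Gabidullina's $O(1/k)$ estimate for the adaptive conditional gradient method. The proof rests on an identity between the step length and the updated normalization parameter, which yields a single decrease estimate for both step length rules. We assume that the objective function is differentiable, is bounded below, and satisfies Condition A with an exponent $v\ge 2$ on a convex set. Along the iterates, the search vectors must be bounded and the Frank–Wolfe gap must dominate a fixed positive multiple of the objective error. These assumptions follow from those of the original theorem. Boundedness of the gradient and of the level set is not needed.

**Keywords** Conditional gradient method · Pseudo-convex function · Normalized descent direction · Step length · Rate of convergence

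**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

The conditional gradient method goes back to Frank and Wolfe [1] and to Levitin and Polyak [2]. A survey of its many variants is given in [3]. We recall only the work closest to our subject.

In [4], Gabidullina introduced the adaptive conditional gradient method (ACGM). It solves the linear subproblem inexactly, normalizes the resulting direction by means of a parameter $\varepsilon_k$, finds a step length $\lambda_k$ by one of two backtracking rules, and then updates the parameter. The main result, [4, Theorem 3.4], is an $O(1/k)$ estimate for pseudo-convex objective functions, under hypotheses that we restate in Corollary 3.1. Its proof uses five lemmas and a separate decrease theorem for each rule. In [5], the same chain of statements is applied to a steepest descent method. We know of no other proof for ACGM.

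In [6], the Frank–Wolfe step is computed from an estimate of the Lipschitz constant of the gradient, obtained by backtracking, and the rate $O(1/k)$ is proved for convex functions with inexact subproblems. In [7], this rate is proved for star-convex functions. The short argument given there for Armijo steps bounds the step length from below in two cases, one of which uses a bound on the gradient. Quasar-convex functions are treated in [8, 9]. These results concern other step length rules, Lipschitz gradients and bounded feasible sets, so they do not contain the theorem of [4].

Our contribution is a proof of the whole theorem from one estimate for a single step. In the notation of Sect. 3, the update rule of ACGM can be rewritten as

$$\varepsilon_{k+1}\lambda_k^{v-1}=(1-\beta)\varepsilon_k ,$$

however many trials the search has made. Accordingly, we multiply the descent inequality by the *updated* parameter. The resulting inequality shows that the search is finite, bounds the parameter, and gives the decrease of the objective function under both rules. A separate analysis of the step length becomes unnecessary.

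The remaining ingredients are known, and we prove them where they are used. Inspecting the last rejected trial is the usual way to analyze Armijo's rule [10]. The bound on the parameter is that of [4, Lemma 3.2]. Absorbing the remainder term by means of the acceptance test is an idea from the proof of [4, Theorem 3.3]. The final summation of reciprocals is classical; see [11, Chap. 2].

Section 2 contains the definitions and the estimate for one step. Section 3 states the algorithm and proves the rate. Section 4 compares the two proofs and discusses the hypotheses, and Sect. 5 concludes the paper.

## 2 Definitions and Preliminaries

We consider the problem

$$\min_{x\in D}f(x), \tag{1}$$

where $D\subseteq\mathbb R^n$ is nonempty and convex, and $f$ is differentiable on an open set containing $D$. We denote the gradient by $g(x)$ and put

$$f^*:=\inf_{x\in D}f(x),\qquad G(x):=\sup_{y\in D}\langle g(x),x-y\rangle .$$

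For $x\in D$, the quantity $G(x)\in[0,+\infty]$ is the Frank–Wolfe gap. The function $f$ is pseudo-convex on $D$ if $\langle g(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$ for $x,y\in D$.

Throughout, we fix $v\ge2$ and $\beta\in\,]0,1[$, and set $\eta:=(1-\beta)^{1/(v-1)}$. The two definitions and the two rules below come from [4]; Condition A originates in [12].

**Definition 2.1** (*Condition A*) The function $f$ satisfies Condition A on $D$, with constant $\mu>0$ and exponent $v$, if for all $x,y\in D$ and $u\in[0,1]$,

$$f(x+u(y-x))\ge(1-u)f(x)+uf(y)-u(1-u)\mu\|y-x\|^v .$$

Subtracting $f(x)$, dividing by $u$ and letting $u\downarrow0$, we obtain the descent inequality

$$f(y)\le f(x)+\langle g(x),y-x\rangle+\mu\|y-x\|^v,\qquad x,y\in D. \tag{2}$$

**Definition 2.2** (*$\varepsilon$-normalized direction*) Given $x\in D$, $s\ne0$ and $\varepsilon>0$, put

$$p:=-\langle g(x),s\rangle,\qquad q:=\varepsilon\|s\|^v .$$

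The direction $s$ is $\varepsilon$-normalized at $x$ if $q\le p$.

Let $s$ be such a direction, with $x+s\in D$. The step length is found by trying $\lambda=\eta^i$ for $i=1,2,\ldots$ until the chosen test is passed:

$$\text{Rule 1:}\quad f(x)-f(x+\lambda s)\ge\beta\lambda p,$$

$$\text{Rule 2:}\quad f(x)-f(x+\lambda s)\ge\beta\lambda q.$$

All trial points lie in $D$, and the first test implies the second. If $i^*$ is the first index accepted, then the step length and the updated parameter are

$$\lambda^*:=\eta^{i^*},\qquad \varepsilon^+:=\varepsilon(1-\beta)^{1-i^*}.$$

**Lemma 2.1** (Estimate for one step under either rule) *Let $f$ satisfy Condition A on $D$, let $s$ be $\varepsilon$-normalized at $x\in D$ with $x+s\in D$, and let $\bar\varepsilon\ge\max\{\varepsilon,\mu/(1-\beta)\}$. Then either rule stops after finitely many trials, $\varepsilon\le\varepsilon^+\le\bar\varepsilon$, and*

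$$f(x)-f(x+\lambda^*s)\ge\frac{\beta(1-\beta)}{\bar\varepsilon}\,\varepsilon p. \tag{3}$$

***Proof*** For a trial index $i\ge1$, write

$$\lambda=\eta^i,\qquad e=\varepsilon(1-\beta)^{1-i},\qquad \Delta=f(x)-f(x+\lambda s).$$

Thus $e$ is the value that the parameter will take if this trial is accepted, and

$$e\lambda^{v-1}=(1-\beta)\varepsilon. \tag{4}$$

By (2), $\lambda p-\Delta\le\mu\lambda^v\|s\|^v$. Multiplying by $e$ and using (4), we get

$$e(\lambda p-\Delta)\le(1-\beta)\mu\lambda q. \tag{5}$$

If $e\ge\mu$, then (5) and $q\le p$ give $\Delta\ge\beta\lambda p$, so the trial passes both tests. Since $e\to\infty$ as $i\to\infty$, the search is finite. Moreover, either $i^*=1$ and $\varepsilon^+=\varepsilon$, or the trial $i^*-1$ was rejected and $(1-\beta)\varepsilon^+<\mu$. Hence $\varepsilon\le\varepsilon^+\le\bar\varepsilon$.

Now take $i=i^*$. Under either rule $0<\lambda q\le\Delta/\beta$, and both $e$ and $\mu$ are at most $\bar\varepsilon$. Since $\lambda^{v-1}\le\lambda$, relations (4) and (5) yield

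$$(1-\beta)\varepsilon p\;\le\;e\lambda p\;\le\;e\Delta+(1-\beta)\mu\lambda q\;\le\;\bar\varepsilon\Delta+\frac{1-\beta}{\beta}\,\bar\varepsilon\Delta\;=\;\frac{\bar\varepsilon\Delta}{\beta}.$$

This is (3). □

## 3 The Adaptive Algorithm and Its Rate of Convergence

**Algorithm** (ACGM [4])

**Step 0.** Choose $x_0\in D$, $\varepsilon_0>0$, $\sigma\in\,]0,1]$ and $\alpha>0$. Put $k=0$.

**Step 1.** For some $\sigma_k\in[\sigma,1]$ and $\alpha_k\ge\alpha$, take $y_k\in D$ with

$$t_k:=\langle g(x_k),x_k-y_k\rangle\ge\min\{\sigma_kG(x_k),\alpha_k\}. \tag{6}$$

If $t_k=0$, stop. Otherwise, put

$$\rho_k:=\min\Big\{1,\frac{t_k}{\varepsilon_k\|y_k-x_k\|^v}\Big\},\qquad s_k:=\rho_k(y_k-x_k).$$

**Step 2.** Apply Rule 1 or Rule 2 with $x=x_k$, $s=s_k$, $\varepsilon=\varepsilon_k$. Let $i_k$ be the first index accepted, and put $\lambda_k=\eta^{i_k}$.

**Step 3.** Put $x_{k+1}=x_k+\lambda_ks_k$.

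**Step 4.** Put $\varepsilon_{k+1}=\varepsilon_k(1-\beta)^{1-i_k}$, increase $k$ by one, and return to Step 1.

Here (6) is condition (13) of [4] with the signs reversed, and $\rho_k$ combines the two branches in the original definition of $s_k$. As in [4], the linear subproblem may be unbounded, in which case (6) reads $t_k\ge\alpha_k$.

***Remark 3.1*** (Applicability of Lemma 2.1) If $x_k\in D$ and $t_k>0$, then $0<\rho_k\le1$. Therefore $x_k+s_k\in D$ and

$$\varepsilon_k\|s_k\|^v\le\rho_k^{v-1}t_k\le\rho_kt_k=-\langle g(x_k),s_k\rangle ,$$

so $s_k$ is $\varepsilon_k$-normalized. Under Condition A, it follows by induction that Lemma 2.1 applies at every step, with $p=\rho_kt_k$ and

$$\bar\varepsilon:=\max\Big\{\varepsilon_0,\frac{\mu}{1-\beta}\Big\}.$$

In particular, the iterates are feasible, the values $f(x_k)$ decrease, and $\varepsilon_k\ge\varepsilon_0$.

**Theorem 3.1** (Sublinear rate with an explicit constant) *Consider a run of ACGM with either rule. Suppose that*

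*(a) $f$ satisfies Condition A on $D$ with constant $\mu$ and exponent $v\ge2$, and $f^*>-\infty$;*

*(b) there is $\theta>0$ such that $G(x_k)\ge\theta\,(f(x_k)-f^*)$ for all $k$;*

*(c) there is $R>0$ such that $\|y_k-x_k\|\le R$ for all $k$.*

*Then every iterate $x_k$ with $k\ge1$ satisfies*

$$f(x_k)-f^*\le\frac Ck,$$

*where*

$$C:=\frac{\bar\varepsilon R^vM^2}{\beta(1-\beta)},\qquad M:=\max\Big\{\frac1{\sigma\theta},\ \frac{f(x_0)-f^*}{\alpha},\ \frac{f(x_0)-f^*}{\varepsilon_0R^v}\Big\}.$$

*If the algorithm stops, its last iterate solves* (1).

***Proof*** Put $a_k=f(x_k)-f^*$, so that $0\le a_k\le a_0$. By (6), (b) and the choice of $M$,

$$t_k\ge\min\{\sigma\theta a_k,\alpha\}\ge\frac{a_k}{M},\qquad \varepsilon_k\ge\varepsilon_0\ge\frac{a_k}{MR^v}.$$

In particular, the algorithm can stop only when $a_k=0$. Whenever it makes a step, these bounds and (c) give

$$\varepsilon_k\rho_kt_k=t_k\min\Big\{\varepsilon_k,\frac{t_k}{\|y_k-x_k\|^v}\Big\}\ge\frac{a_k^2}{M^2R^v}.$$

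Hence $a_k-a_{k+1}\ge a_k^2/C$ by (3).

Fix $k\ge1$; we may assume that $a_k>0$. For $0\le j<k$, we have $0<a_{j+1}\le a_j$, and so

$$\frac1{a_{j+1}}-\frac1{a_j}=\frac{a_j-a_{j+1}}{a_ja_{j+1}}\ge\frac1C .$$

Summing over $j$ gives $1/a_k\ge k/C$. □

The main theorem of [4] is a special case. We keep the original labels of its hypotheses.

**Corollary 3.1** (Gabidullina's theorem [4, Theorem 3.4]) *Let $\{x_k\}$ be a sequence of nonoptimal points generated by ACGM. Suppose that*

*(b4) $D$ is closed and convex, and $f$ is continuously differentiable, is pseudo-convex, and satisfies Condition A on $D$ with an exponent $v\ge2$;*

*(c4) there are numbers $\theta_k\ge\theta>0$ and solutions $x_k^*$ of* (1) *such that $\theta_k(f(x_k)-f^*)\le\langle g(x_k),x_k-x_k^*\rangle$ for all $k$;*

*(d4) $\|g(x)\|\le\gamma<\infty$ on $D$;*

*(e4) the level set $\{x\in D:f(x)\le f(x_0)\}$ is bounded;*

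*(f4) $\|x_k-y_k\|\le\bar\eta<\infty$ for all $k$;*

*(g4) the step lengths are chosen by Rule 1 or Rule 2.*

*Then there is $C>0$ such that $f(x_k)-f^*\le C/k$ for all $k\ge1$.*

***Proof*** Problem (1) has a solution, so $f^*$ is finite and (b4) gives (a). Since $x_k^*\in D$, condition (c4) gives (b). Condition (f4) is (c) with $R=\bar\eta$. □

## 4 Some Remarks on the Proof and the Hypotheses

***Remark 4.1*** (Comparison with the original proof) Inequality (5) does the work of five statements in [4]: Lemma 2.2 on admissible steps, Lemma 2.3 on the lower bound for the step, Lemma 3.2 on the parameter, and Theorems 3.2 and 3.3 on the decrease under each rule. The original argument also treats each of the following alternatives separately:

- Rule 1 or Rule 2 is used;
- $\varepsilon_k$ stays below $\mu$ or reaches it;
- $s_k$ is or is not $\mu$-normalized;
- the vector $y_k-x_k$ is or is not shortened;
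- the minimum in (6) is attained by its first or its second term.

The first three alternatives do not arise in the derivation of (3). For the last two, [4] uses the Cauchy–Schwarz inequality together with (d4) and (e4). Here the monotonicity $a_k\le a_0$ bounds both terms of each minimum by a multiple of $a_k$. This is why (d4) and (e4) are absent from Theorem 3.1.

***Remark 4.2*** (Dependence of the constant on the data) Under the hypotheses of Corollary 3.1, let $\xi$ be the diameter of the level set in (e4). The mean value theorem gives $f(x_0)-f^*\le\gamma\xi$. Thus $C$ is bounded in terms of the same quantities as the constant in [4], and no uniformity is lost.

Condition (b) holds with $\theta=1$ for convex $f$, and condition (c) holds whenever $D$ is bounded. On unbounded sets, (c) cannot simply be omitted.

***Example 4.1*** (Unbounded search vectors) Let $D=\mathbb R^2$ and $f(x)=\sqrt{1+\|x\|^2}$. This function is convex, with bounded gradient and bounded level sets. It satisfies Condition A with $v=2$ and $\mu=1/2$, because $\|x\|^2/2-f(x)$ is convex.

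Take $\|x_0\|=1$ and $\varepsilon_0=\alpha_k=\sigma_k=1$. If $x_k\ne0$, then $G(x_k)=+\infty$, so (6) admits every point $y_k$ of the line $\langle g(x_k),x_k-y\rangle=1$. Choose one with $\|y_k-x_k\|\ge2^{k+2}$. Then

$$\|x_{k+1}-x_k\|\le\|s_k\|\le\frac{1}{\varepsilon_k\|y_k-x_k\|}\le2^{-k-2}.$$

By induction, $\|x_k\|>1/2$ for all $k$, so $f(x_k)$ does not tend to $f^*=1$. The example also shows that the qualitative convergence statement [4, Theorem 3.5], which omits (f4), needs an additional hypothesis when $D$ is unbounded.

## 5 Conclusions

The step length and the updated normalization parameter of ACGM are tied together by identity (4). Combined with the descent inequality, it gives one decrease estimate for both rules and every exponent $v\ge2$. The $O(1/k)$ rate then follows directly, with an explicit constant, under conditions (a)–(c) of Theorem 3.1. This recovers the main theorem of [4] in full, without using its bounds on the gradient and the level set.
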